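# Compressed Distributed Newton-Type Methods Beyond the Squared Condition Number

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ghosh, Maity, Mazumdar and Ramchandran proved linear convergence of the gradient norm for a compressed version of the distributed Newton-type method DINGO. We strengthen their theorem in two ways, with the assumptions imposed on all of $\mathbb R^d$. First, we obtain linear convergence for every compression factor $\delta\in(0,1]$, with one round of communication per iteration and without moral smoothness. Second, we give a Newton–Krylov method with compressed worker messages that reduces the gradient norm from $G$ to $\epsilon$ in $O(\kappa\log(G/\epsilon)+\kappa\Lambda^{3/8})$ rounds. Here $\kappa$ is the condition number and $\Lambda$ is a normalized Lipschitz constant of the Hessian. The corresponding guarantee for uncompressed DINGO is of order $(\kappa^2+\Lambda)\log(G/\epsilon)$. Both results allow indefinite and singular Hessians and heterogeneous data.**

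## I. Introduction

Communication between workers and a central machine can be reduced by sending shorter messages or by using fewer rounds. Ghosh et al. [1] pursue both goals by adding $\delta$-approximate compressors to DINGO [2]. Their objective may be non-convex. Its nonzero Hessian eigenvalues have magnitude at least $\beta$, and its Hessian–gradient product is $L$-Lipschitz (*moral smoothness*).

Their contraction theorems apply case by case. The fallback case, which is needed to cover all iterations, uses uncompressed gradients and requires $\delta$ close to one. It certifies no better than $O((L/\beta^2)\log(1/\epsilon))$ iterations (Remark 1). They leave open the setting in which workers communicate only once per iteration.

We study two settings.

1) *One round communication:* each worker sends two compressed vectors per iteration, in a single message.
2) *Accelerated Newton steps:* each iteration builds a Krylov subspace from compressed Hessian–vector products.

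*Summary of Contributions:* Let $\ell$ bound the Hessian norm and let $\tau$ be the average of the local Hessian bounds. Let $M$ be a Lipschitz constant of the Hessian, in the weak sense of (2). Put $\kappa=\ell/\beta$ and $\Lambda=MG/\beta^2$, where $G$ bounds the initial gradient norm.

In the first setting, Theorem 1 gives the rate $1-\delta\beta^2/(300\tau^2)$ for every $\delta$. It drops Assumptions 2, 3 and 6 of [1].

Our main result, Theorem 2, treats the second setting. With $K=\lceil\log_2(G/\epsilon)\rceil$, the number of rounds is
$$O\Big(\kappa K+\min\big\{\kappa\Lambda^{3/8},\ \kappa^{5/4}\Lambda^{1/4},\ \kappa^2\log(2+\Lambda),\ \kappa^2K\big\}\Big).\tag{1}$$
Up to a constant, this is never worse than the guarantees of [1], [2]. The cost of halving the gradient is $o(\kappa^2)$ whenever $\Lambda=o(\kappa^3)$. To our knowledge, the bound is new even on one machine without compression.

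### A. Related Work

*Gradient Norm Minimization:* Newton-MR [3], DINGO [2] and Hamiltonian gradient descent [4] descend on $\|\nabla f\|^2$. Their guarantees scale as $L/\beta^2$ per halving, which becomes $\kappa^2+\Lambda$ for a Lipschitz Hessian. Globalized Newton methods for uniformly nonsingular equations take $O(\Lambda)$ steps to reach their region of fast convergence [5], [6]. Theorem 2 uses $O(\Lambda^{3/4}+K)$ Newton-type steps.

The closest work is by Su, Zhang and Zhao [7], [8]. For uniformly nonsingular Hessians, they combine global secant estimates with a smooth surrogate of $\|\nabla f\|^2$. This gives globally convergent first-order methods without any continuity of the Hessian, and they ask whether acceleration is possible. That strategy, and the uncompressed unaccelerated result for nonsingular Hessians, should be credited to them. We add singular Hessians, compression, and acceleration for finite $M$.

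*Distributed Second Order Optimization:* COMRADE [9] uses one round per iteration by averaging local Newton directions. DINO [10] and the compressed-Hessian methods [11], [12] minimize $f$. Their guarantees do not cover the saddle problems allowed here, for which $f$ is unbounded below. We claim no improvement for convex objectives.

*Techniques Used:* Compressing the change in a tracked vector comes from EF21 [13], and repeated compression of a residual is used in [14]. Our Krylov step follows [15], and its analysis is related to accelerated non-convex optimization [16], [17]. Adding a squared stationarity residual to a saddle function goes back to exact augmented Lagrangians [18].

## II. Background and Problem Statement

Worker $i\in[m]$ holds $f_i:\mathbb R^d\to\mathbb R$. We seek a point at which the gradient of $f=\frac1m\sum_i f_i$ has norm at most $\epsilon$. A *round* consists of a broadcast and one reply from each worker. As in [1], only the replies are compressed.

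**Definition 1** ([19])**.** *An operator $\mathcal Q$ is a $\delta$-approximate compressor if $\mathbb E\|\mathcal Q(x)-x\|^2\le(1-\delta)\|x\|^2$ for all $x\in\mathbb R^d$.* A randomized compressor uses fresh randomness in each call.

*Notation:* We write $g=\nabla f$, $H=\nabla^2f$, $g_i=\nabla f_i$ and $H_i=\nabla^2f_i$. Norms are Euclidean or spectral.

**Assumption 1.** *Each $f_i$ is twice differentiable, and $\|H_i(w)\|\le\tau_i$ for all $w$, where $\tau_i>0$.*

**Assumption 2.** *For all $w$, every nonzero eigenvalue of $H(w)$ has magnitude at least $\beta>0$.*

**Assumption 3.** *There is $\nu>0$ such that, for all $w$, the projection of $g(w)$ onto the range of $H(w)$ has squared norm at least $\nu\|g(w)\|^2$.*

These are Assumptions 1, 4, 5 and 7 of [1]. That paper states the spectral bounds along its iterates. We need them everywhere, which amounts to requiring them for every initial point.

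Put $\tau=\frac1m\sum_i\tau_i$. Fix $\ell$ with $\sup_w\|H(w)\|\le\ell$ and $\beta\le\ell\le\tau$. Fix also $M\in[0,\infty]$ such that
$$\|H(x)-H(y)\|\le\beta+M\|x-y\|\qquad\text{for all }x\ne y.\tag{2}$$
The choice $M=\infty$ imposes nothing. A finite $M$ exists whenever $H$ is uniformly continuous. The algorithms use these constants as inputs, except for $\nu$.

The first lemma shows that the null space of the Hessian cannot vary. It is in the spirit of the Hartman–Nirenberg cylinder theorem [20].

**Lemma 1.** *Under Assumptions 1–3 there is a subspace $V$, with orthogonal projector $P$, such that for all $x,y$,*
$$g(x)\in V,\qquad\|g(x)-g(y)\|\ge\beta\|P(x-y)\|.$$

The second lemma is used only for comparison with earlier rates.

**Lemma 2.** *If Assumption 1 holds and $Hg$ is $L$-Lipschitz on $\mathbb R^d$, then $\sup_w\|H(w)\|^2\le4L/3$.*

All proofs are in the appendices.

## III. One Round Communication

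Define
$$S_i(w,v)=\tfrac12\big(g_i(w+v)+g_i(w-v)\big),\qquad D_i(w,v)=\tfrac12\big(g_i(w+v)-g_i(w-v)\big),$$
and let $S,D$ be their averages over $i$. In Algorithm 1, the vector $v$ follows a multiple of $S$. Thus $D$ is a secant version of the Hessian–gradient product in DINGO.

**Algorithm 1.** Start from $w_0$, with $v_0=0$ and $\hat S_i=\hat D_i=0$. For $t=0,1,\dots$:

1. The central machine broadcasts $(w_t,v_t)$.
2. Worker $i$ sends $\mathcal Q(S_i(w_t,v_t)-\hat S_i)$ and $\mathcal Q(D_i(w_t,v_t)-\hat D_i)$. Both sides add these vectors to $\hat S_i$ and $\hat D_i$, respectively.
3. The central machine forms the averages $\hat S,\hat D$ and sets
$$w_{t+1}=w_t-\frac\alpha\ell\hat D,\qquad v_{t+1}=v_t+8\alpha\Big(\frac{\hat S}{2\ell}-v_t\Big).$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $\delta\in(0,1]$. Put*
$$q=\sqrt{1-\delta},\quad\chi=\frac{q\tau}{(1-q)\ell},\quad\alpha=\frac1{8+50\chi},\quad\sigma^2=\frac1m\sum_i\frac\tau{\tau_i}\|g_i(w_0)\|^2.$$
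*Then Algorithm 1 satisfies*
$$\mathbb E\|g(w_t)\|^2\le\Big(1-\frac\alpha{3\kappa^2}\Big)^t\Big(9\|g(w_0)\|^2+15(1-\delta)\sigma^2\Big).$$
*For the choice $\ell=\tau$, the contraction factor is at most $1-\delta\beta^2/(300\tau^2)$.*

**Remark 1.** With the constants of [1, Lemma 2], the quantity $c$ in Case 3 of [1] is at least $\theta/(\beta\sqrt\nu)$, in the notation of that paper. Its step size bound is therefore positive only if $\delta>1-\nu\beta^2/(4\tau^2)$. The contraction factor it certifies is at least $1-\nu\beta^2/L$. Theorem 1 has no threshold on $\delta$, although it does not assert that the gradient norm decreases at every step.

**Remark 2.** Algorithm 1 has the communication pattern of the open third setting of [1], with a different message. The message $H_i^\dagger g_i$ proposed there fails on heterogeneous data. For $f_1=(w-1)^2$ and $f_2=\frac12(w+1)^2$, its average vanishes at $w=0$, where $g\ne0$.

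## IV. Accelerated Newton Steps with Compression

The method runs in stages. A stage receives a point $w$ and a bound $G\ge\|g(w)\|$. It returns a point with gradient norm at most $G/2$.

Within a stage, replace each $f_i$ by $(\ell/G^2)f_i(G\,\cdot/\ell)$. In these units $\ell=G=1$, $\beta=1/\kappa$ and $M=\Lambda/\kappa^2$. Increase $M$ to $\beta^2$ if it is smaller. Set $c=1500\min\{1,\sqrt M\}$, and let $r>0$, $\omega$ and $\theta$ be the unique solution of
$$\omega=\min\{1,\beta+Mr\},\qquad\theta=60c\omega,\qquad\theta r=\beta/1000.\tag{3}$$
Put $n=\lceil40/\sqrt\theta\rceil+3$ and $\eta=10^{-7}\beta^3$.

For $z=(w,y)\in\mathbb R^{2d}$, write $w^\pm=w\pm y/c$ and define
$$F(z)=\frac c2\big(f(w^+)-f(w^-)\big)-\frac12\|y\|^2,\qquad\xi=\nabla_yF,\qquad E=F+\|\xi\|^2.$$
The merit function is $E$. For quadratic $f$, it equals $\frac12\|g\|^2+\frac12\|g-y\|^2$. With $W=\nabla^2F(z)$ and $\Pi(x,u)=(0,u)$, its gradient and our model of its Hessian are
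$$p=\nabla F+2W\Pi\nabla F,\qquad A=W+2W\Pi W.\tag{4}$$

*Communication:* The vector $\nabla F$ is assembled from the $g_i(w^\pm)$. A product $W(x,u)$ is assembled from the $H_i(w^\pm)(x\pm u/c)$. To send one of these local vectors, worker $i$ repeatedly applies $\mathcal Q$ to the untransmitted residual, until that residual has norm at most $\eta\tau_i/(2000\tau)$. All the pieces travel in one message. A gradient is sent as a difference from the central machine's copy of the preceding one. Since $c\le1500$, one round yields $\nabla F$, or a product with $W$, with error at most $\eta$.

**Algorithm 2** (one stage). Start from $z=(w,0)$. In each iteration, obtain an estimate of $\nabla F(z)$, and call its second block $\hat\xi$.

*Case 1:* If $\|\hat\xi\|>cr$, replace $y$ by $y+\hat\xi$.

*Case 2:* If $\|\hat\xi\|\le cr$ and $\|y\|\le1/4$, return $w$.

*Case 3:* Otherwise, take the following step.

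1. Estimate $p$ by $\hat p$ using (4), and put $b_1=\hat p/\|\hat p\|$.
2. For $j=1,\dots,n$, estimate $Ab_j$ by $a_j$, using two rounds. If $j<n$, obtain $b_{j+1}$ by orthonormalizing $a_j$ against $b_1,\dots,b_j$. Stop early if $a_j$ lies in their span. Let $B=[b_j]$ and $Y=[a_j]$.
3. Let $T$ be the symmetric tridiagonal matrix with the same diagonal and subdiagonal as $B^\top Y$. Minimize $\mu(\zeta)=\|\hat p\|\zeta_1+\frac12\zeta^\top T\zeta$ over $\|\zeta\|\le r$.
4. On the segment from $0$ to this minimizer, take the first point $\zeta$ with $\mu(\zeta)=-\theta r^2$. Replace $z$ by $z+B\zeta$.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\delta\in(0,1]$. In the original units, let $G\ge\|g(w_0)\|$, $0<\epsilon\le G/2$, $\Lambda=MG/\beta^2$ and $K=\lceil\log_2(G/\epsilon)\rceil$. Run $K$ stages of Algorithm 2 with the bounds $G,G/2,G/4,\dots$. With probability one:*

1. *All steps are well defined, and the output satisfies $\|g(w)\|\le\epsilon$.*
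2. *The number of rounds is bounded by (1), and the number of iterations is $O(\Lambda^{3/4}+K)$.*

*In each round, each worker sends $O(\delta^{-1}\log(2\tau/\beta))$ compressed vectors in expectation. In the very first round, worker $i$ sends an additional $O\big(\delta^{-1}\log(2+\tau\|g_i(w_0)\|/(\tau_iG))\big)$. All implied constants are absolute.*

**Remark 3.** Taking $M=\infty$ gives $O(\kappa^2K)$ rounds. Under global moral smoothness, Lemma 2 lets us choose $\ell$ so that this is $O(LK/\beta^2)$, for every $\delta$. For finite $M$ the improvement can be polynomial. For example, at $\Lambda=\kappa^2$ the bound is $O(\kappa^{7/4}+\kappa K)$, in place of $O(\kappa^2K)$.

**Remark 4.** The term $\kappa K$ is the classical complexity of symmetric indefinite linear systems. In high dimension, it cannot be improved by Krylov methods even for quadratic $f$ [21].

**Remark 5.** A linear model of $g$ has error about $Mr^2$ at distance $r$. The usual Newton analysis compares this error with $\beta r$, which restricts $r$ to $\beta/M$. We compare it with the separation $\beta/c$ that Lemma 1 forces between $g(w^+)$ and $g(w^-)$. For $1\le\Lambda\le\kappa^2$, this permits steps that are longer by a factor of order $\Lambda^{1/4}$.

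## V. Conclusion and Future Work

Under the global spectral assumptions of [1], linear convergence is possible with every compressor and one round per iteration. A finite $M$ gives the accelerated bound (1).

We do not know whether the exponent $3/8$ is optimal. We also do not improve on $\kappa^2$ when $M=\infty$, so the acceleration question of [8] remains open in that generality. The numerical constants were chosen to simplify the proofs, and we report no experiments.

## Appendix A. Proofs for Section II

We use the following form of Hadamard's theorem.

**Fact.** *If $\Gamma:\mathbb R^d\to\mathbb R^d$ is differentiable and all singular values of its derivative are everywhere at least $a>0$, then $\Gamma$ is a bijection with a differentiable, $1/a$-Lipschitz inverse.*

Continuity of the derivative is not needed. An everywhere differentiable map of $\mathbb R^d$ with invertible derivative is a local homeomorphism [22]. Its local inverses have derivative of norm at most $1/a$, so lifts of segments are Lipschitz and extend to their endpoints. A local homeomorphism of $\mathbb R^d$ that lifts all segments is a homeomorphism [23].

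*Proof of Lemma 1.* For $0<t\le\beta/2$, the spectrum of $H+tI$ lies in $(-\infty,t-\beta]\cup[t,\infty)$. Hence $\Gamma_t=g+t\,\mathrm{id}$ has a $1/t$-Lipschitz inverse. Put $f^t=f+\frac t2\|\cdot\|^2$, and define $\varphi$ by
$$\varphi(\Gamma_t(x))=\langle\Gamma_t(x),x\rangle-f^t(x).$$
Then $\nabla\varphi=\Gamma_t^{-1}$ and $\nabla^2\varphi=(H+tI)^{-1}\succeq-I/(\beta-t)$. Expanding $\varphi$ about $\Gamma_t(x)$ and evaluating at $\Gamma_t(y)$ gives
$$f^t(x)-f^t(y)-\langle\Gamma_t(y),x-y\rangle\ge-\frac{\|\Gamma_t(x)-\Gamma_t(y)\|^2}{2(\beta-t)}.$$
Let $t\to0$, and repeat the argument for $-f$. With $\Delta(x,y)=f(x)-f(y)-\langle g(y),x-y\rangle$, we obtain
$$|\Delta(x,y)|\le\|g(x)-g(y)\|^2/(2\beta).$$
Since $\Delta(x,z)-\Delta(x,y)-\Delta(y,z)=\langle g(y)-g(z),x-y\rangle$, it follows that
$$|\langle g(z)-g(y),x-y\rangle|\le\frac3{2\beta}\Big(\|g(x)-g(y)\|^2+\|g(z)-g(y)\|^2\Big).\tag{5}$$

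Fix $y$ and $k\in\ker H(y)$. We claim that $g(y+k)=g(y)$. Let $z_t=\Gamma_t^{-1}(\Gamma_t(y)+tk)$ and $e_t=y+k-z_t$. Then $\|z_t-y\|\le\|k\|$ and $g(z_t)-g(y)=te_t$. Along some sequence $t\to0$, we have $e_t\to e$, and hence $g(y+k-e)=g(y)$. Apply (5) with $z=z_t$ in two ways.

- Take $x=y+k-e$, divide by $t$, and let $t\to0$. This gives $\langle e,k-e\rangle=0$.
- Take $x=y+Rtk$ for a fixed $R>0$, so that $g(x)-g(y)=o(t)$. Dividing by $t^2$ and letting $t\to0$ gives $R|\langle e,k\rangle|\le3\|e\|^2/(2\beta)$. As $R$ is arbitrary, $\langle e,k\rangle=0$.

Thus $e=0$, which proves the claim.

The claim also applies to $Rk$. Use (5) with $x=y+Rk$ and let $R\to\infty$. We get $\langle g(z)-g(y),k\rangle=0$ for every $z$, and differentiating g in $z$ gives $H(z)k=0$. So all the Hessians have a common kernel, which we call $V^\perp$.

It follows that $g(w)=g(Pw)$ and that $(I-P)g$ is constant. By the Fact, $Pg:V\to V$ is a bijection with a $1/\beta$-Lipschitz inverse. At its zero, Assumption 3 forces $(I-P)g=0$. ∎

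*Proof of Lemma 2.* We use the semiconcavity argument of Hamilton–Jacobi theory; see [24]. Put $h=\frac12\|g\|^2$, which is $L$-smooth. Every $C^1$ curve $\gamma$ on $[0,t_0]$ satisfies
$$f(\gamma(t_0))-f(\gamma(0))\le\int_0^{t_0}\big(\tfrac12\|\dot\gamma\|^2+h(\gamma)\big)\,dt,$$
with equality if $\dot\gamma=g(\gamma)$. Such a trajectory ending at any given $w$ exists because $g$ is Lipschitz. Comparing it with $\gamma(t)\pm(t/t_0)v$ gives
$$f(w+v)+f(w-v)-2f(w)\le(1/t_0+Lt_0/3)\|v\|^2.$$
Take $t_0=\sqrt{3/L}$, and repeat for $-f$. ∎

## Appendix B. Proof of Theorem 1

Scale $f$ so that $\ell=1$. By the parallelogram law, $(S,D)$ is $1$-Lipschitz and $(S_i,D_i)$ is $\tau_i$-Lipschitz on $\mathbb R^{2d}$.

*The surrogate.* Let
$$\Phi(w)=\max_v\big\{\tfrac12(f(w+v)-f(w-v))-\|v\|^2\big\}.$$
The Hessian in $v$ of the maximand lies between $-3I$ and $-I$. At $v=0$ the maximand has value $0$ and gradient $g(w)$. Its maximizer $v^*(w)$ therefore satisfies
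$$\tfrac16\|g\|^2\le\Phi\le\tfrac12\|g\|^2,\qquad\tfrac12\|v^*\|^2\le\Phi\le\tfrac32\|v^*\|^2.\tag{6}$$
Moreover, $2v^*=S(w,v^*)\in V$ and $\nabla\Phi=D(w,v^*)$. Lemma 1 gives $\|\nabla\Phi\|^2\ge\beta^2\|v^*\|^2\ge\frac23\beta^2\Phi$. The Lipschitz bound on $(S,D)$ gives
$$3\|v^*(w)-v^*(w')\|^2+\|\nabla\Phi(w)-\nabla\Phi(w')\|^2\le\|w-w'\|^2.$$

*One iteration.* Put $u_t=\|v_t-v^*(w_t)\|$. Let $e_S,e_D$ be the norms of the errors in $\hat S,\hat D$ after round $t$. By the Cauchy–Schwarz inequality,
$$e_S^2+e_D^2\le\mathcal E_t:=\frac1m\sum_i\frac\tau{\tau_i}\big\|(\hat S_i,\hat D_i)-(S_i,D_i)(w_t,v_t)\big\|^2.$$
We have $\|\hat D-\nabla\Phi(w_t)\|\le u_t+e_D$ and $\alpha\le1/8$. Smoothness of $\Phi$ yields
$$\begin{aligned}\Phi(w_{t+1})&\le\Phi(w_t)-\tfrac\alpha2\|\nabla\Phi\|^2-\tfrac{\alpha(1-\alpha)}2\|\hat D\|^2+\tfrac\alpha2\|\hat D-\nabla\Phi\|^2\\&\le(1-\alpha\beta^2/3)\Phi(w_t)-\tfrac{7\alpha}{16}\|\hat D\|^2+\alpha u_t^2+\alpha e_D^2.\end{aligned}\tag{7}$$
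The update of $v$ gives $u_{t+1}\le(1-4\alpha)u_t+4\alpha e_S+\alpha\|\hat D\|/\sqrt3$. By convexity of the square,
$$u_{t+1}^2\le(1-4\alpha)u_t^2+8\alpha e_S^2+\tfrac\alpha6\|\hat D\|^2.\tag{8}$$
Also $\|v_{t+1}-v_t\|\le4\alpha(3u_t+e_S)$. Hence the distance $\rho_t$ moved by $(w,v)$ satisfies
$$\rho_t^2\le\alpha^2(192u_t^2+64\mathcal E_t+\|\hat D\|^2).$$
Use Definition 1 and the inequality $q^2(a+b)^2\le qa^2+q^2b^2/(1-q)$. Conditionally on the past,
$$\mathbb E\,\mathcal E_{t+1}\le q\mathcal E_t+(1-q)\chi^2\rho_t^2.\tag{9}$$

*The potential.* Let $C=20\alpha/(1-q)$ and $\Psi_t=\Phi(w_t)+u_t^2+C\mathcal E_t$. Since $\tau\ge1$, we have $C\le5/2$. Also $20\alpha^2\chi^2\le1/125$. Adding (7), (8) and $C$ times (9) gives
$$\mathbb E\Psi_{t+1}\le\Psi_t-\tfrac{\alpha\beta^2}3\Phi(w_t)-\alpha u_t^2-11\alpha\mathcal E_t\le(1-\alpha\beta^2/3)\Psi_t.$$
Finally, (6) gives $\|g(w_t)\|^2\le6\Psi_t$ and $\mathbb E\Psi_0\le\frac32\|g(w_0)\|^2+\frac52q^2\sigma^2$. If $\ell=\tau$, then $3/\alpha\le150/(1-q)\le300/\delta$. ∎

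## Appendix C. Proof of Theorem 2

We analyze one stage in its normalized units.

### 1) Parameters

We have $1500\beta\le c\le1500$ and $\beta\le\omega\le1$. So (3) gives
$$\frac\beta{60000}\le cr\le\frac1{60000},\qquad90000\beta^2\le\theta\le90000,\qquad n\le5\kappa.$$
Next, $\omega\le c/1440$. This is immediate for $M\ge1$. For $M<1$ it follows from $\beta\le c/1500$ and $Mr=c\cdot cr/1500^2$. Consequently
$$\theta\le c^2/24,\qquad\eta\le\min\{cr,\theta r\}/100,\qquad7\eta\sqrt n\le\theta/6.\tag{10}$$
From (3), $\theta^2\le60c\beta\theta+cM\beta$. Since $c\beta\le1500M$, we obtain
$$\theta=O\big(\min\{1,\sqrt{cM\beta}\}\big).\tag{11}$$

### 2) The merit function

Suppose that $\|y\|\le5$. Put $\bar H=\frac12(H(w^+)+H(w^-))$ and $N=\frac1{2c}(H(w^+)-H(w^-))$. Then
$$W=\begin{pmatrix}c^2N&\bar H\\\bar H&N-I\end{pmatrix},\qquad\|N\|\le\frac{\min\{2,\beta+10M/c\}}{2c}\le\frac18.$$
Let $J=(\bar H,\ N-I)$, the Jacobian of $\xi$. Then $p=\nabla F+2J^\top\xi$ and $A=W+2J^\top J$. We have $\|J\|\le2$ and $c^2\|N\|\le c$, so $\|A\|\le1600$. The estimates $\hat p$ and $a_j$ have errors at most $\eta+2(2\eta+\eta)=7\eta$.

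On the ball $\|y\|\le5$, the function $F(w,\cdot)$ is $\frac78$-strongly concave, and $y\mapsto\xi+y$ is $\frac18$-Lipschitz. At $y=0$ we have $F=0$ and $\xi=g(w)$. Therefore
$$\|g(w)\|\le\|\xi\|+\tfrac98\|y\|,\tag{12}$$
$$E\ge\tfrac7{16}\|y\|^2+\langle\xi,y\rangle+\|\xi\|^2\ge\max\big\{\tfrac3{16}\|y\|^2,\tfrac37\|\xi\|^2\big\}.\tag{13}$$

Call a step $s$ *admissible* if $\|s\|\le r$ and $s^\top As\le3\theta r^2$.

**Lemma 3.** *Suppose that $1/4<\|y\|\le5$ and $\|\xi\|\le2cr$. Every admissible $s=(x,u)$ satisfies $\|u\|\le cr$ and*
$$E(z+s)\le E(z)+\langle p,s\rangle+\tfrac12s^\top As+\tfrac12\theta r^2,\tag{14}$$
$$\|p+As\|>6\theta r.\tag{15}$$

*Proof.* Substituting $\bar Hx=Js+(I-N)u$ gives
$$\begin{aligned}s^\top As&=c^2x^\top Nx+u^\top(I-N)u+2\langle u,Js\rangle+2\|Js\|^2\\&\ge-\tfrac18c^2r^2+\tfrac14\big(\|u\|^2+\|Js\|^2\big).\end{aligned}$$
Since $3\theta\le c^2/8$, both $\|u\|$ and $\|Js\|$ are at most $cr$.

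Thus the step moves each of $w^\pm$ by at most $2r$. Over that distance, $H$ changes by at most $2\omega$. The linear Taylor remainder of $g$ is therefore at most $4\omega r$, and the quadratic Taylor remainder of $f$ is at most $4\omega r^2$. Write $(\bar d,\bar\xi)=\nabla F+Ws$, so that $\bar\xi=\xi+Js$ and $\|\bar\xi\|\le3cr$. Then
$$\begin{gathered}|F(z+s)-F(z)-\langle\nabla F,s\rangle-\tfrac12s^\top Ws|\le4c\omega r^2,\\\|\xi(z+s)-\bar\xi\|\le4\omega r,\qquad\|\nabla_wF(z+s)-\bar d\|\le4c\omega r.\end{gathered}$$
The error of the quadratic model of $E$ is at most $(4c+24c+16\omega)\omega r^2\le30c\omega r^2$. This proves (14).

Suppose that (15) fails. Since
$$p+As=\big(\bar d+2\bar H\bar\xi,\ (2N-I)\bar\xi\big),$$
we get $\|\bar\xi\|\le8\theta r$ and $\|\bar d\|\le22\theta r$. Hence $\|\nabla_wF(z+s)\|\le23\theta r<\beta/40$.

On the other hand, $\xi+y\in V$ by Lemma 1, so $\|(I-P)y\|\le\|\xi\|$. Apply the secant inequality of Lemma 1 to the two points associated with $z+s$. It gives
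$$\|\nabla_wF(z+s)\|\ge\beta\|P(y+u)\|\ge\beta(1/4-3cr)>\beta/8,$$
a contradiction. ∎

### 3) A Krylov alternative

**Lemma 4.** *Let $T$ be symmetric with $\|T\|+4\theta\le n^2\theta$, and let $\mu(\zeta)=\langle h,\zeta\rangle+\frac12\zeta^\top T\zeta$. Suppose that $\mu>-\theta r^2$ on the ball $\|\zeta\|\le r$. Then some $\zeta\in\operatorname{span}\{h,Th,\dots,T^{n-2}h\}$ satisfies*
$$\|\zeta\|\le r,\qquad\zeta^\top T\zeta\le2\theta r^2,\qquad\|h+T\zeta\|\le5\theta r.$$

*Proof.* Averaging $\mu$ at opposite points of the sphere gives $T\succ-2\theta I$. So $T'=T+4\theta I$ has its spectrum in $(0,n^2\theta]$.

The point $\zeta^*=-T'^{-1}h$ minimizes the convex function $\mu+2\theta\|\cdot\|^2$, which is therefore nonpositive on $[0,\zeta^*]$. This segment cannot contain a point of norm $r$. Thus $\|\zeta^*\|<r$, and
$$\tfrac12\zeta^{*\top}T'\zeta^*=-\mu(\zeta^*)-2\theta\|\zeta^*\|^2<\theta r^2.$$
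Define the Fejér polynomial $\pi$, of degree $n-1$, by
$$\pi(n^2\theta\sin^2\phi)=\Big(\frac{\sin n\phi}{n\sin\phi}\Big)^2.$$
It satisfies $\pi(0)=1$. On $[0,n^2\theta]$ it satisfies $0\le\pi\le1$ and $\lambda\pi(\lambda)\le\theta$.

Take $\zeta=(I-\pi(T'))\zeta^*$. This vector lies in the stated span. The first two bounds follow from $0\le1-\pi\le1$ and $T\preceq T'$. The third follows from $h+T\zeta=-T'\pi(T')\zeta^*-4\theta\zeta$. ∎

### 4) Progress in each case

We show by induction that $\|y\|\le5$ and $E\le1$, and that each nonterminal iteration decreases $E$ by at least $\theta r^2/4$. Initially $y=0$ and $E=\|g(w)\|^2\le1$. Under the induction hypothesis, (13) gives $\|y\|<3$ and $\|\xi\|<1.6$. Each update below moves $y$ by less than $2$, so it preserves $\|y\|\le5$.

*Case 1.* Here $\|\xi\|\ge0.99cr\ge99\eta$. By strong concavity, $F$ increases by at most $\frac47\|\xi\|^2$. The new residual has norm at most $\eta+\frac18\|\hat\xi\|\le\frac14\|\xi\|$. Hence $E$ decreases by at least $\frac13\|\xi\|^2\ge\theta r^2$.

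*Case 2.* By (12), the returned point satisfies $\|g(w)\|\le2cr+9/32\le1/2$.

*Case 3.* Lemma 3 applies. Taking $s=0$ in (15) shows that $\hat p\ne0$.

Put $T_0=B^\top AB$. By (10), $\|Y-AB\|_F\le\theta/6$, and so $\|B^\top Y-T_0\|_F\le\theta/6$. The matrix $B^\top Y$ is upper Hessenberg, so its lower triangle agrees with that of $T$. Since $T$ and $T_0$ are symmetric,
$$\|T-T_0\|\le\sqrt2\,\theta/6\le\theta/4.\tag{16}$$
In particular, $\|T\|+4\theta\le1600+5\theta\le n^2\theta$.

Suppose that $\mu>-\theta r^2$ on the ball. Take $\zeta$ from Lemma 4 with $h=\|\hat p\|e_1$, where $e_1$ is the first coordinate vector. By (16), $s=B\zeta$ is admissible.

We have $Y\zeta=BB^\top Y\zeta$. Indeed, if the orthogonalization stopped early, every column of $Y$ lies in the range of $B$. Otherwise the first $n-1$ columns do, and $\zeta_n=0$ because $T$ is tridiagonal. Therefore
$$\|AB\zeta-BT\zeta\|\le(\tfrac16+\tfrac16+\tfrac14)\theta r.$$
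It follows that $\|p+As\|\le7\eta+\frac7{12}\theta r+5\theta r\le6\theta r$, contradicting (15).

So the point $\zeta$ in step 4 exists. It is the first point on its ray at level $-\theta r^2$, so $\langle\nabla\mu(\zeta),\zeta\rangle\le0$. Hence
$$\tfrac12\zeta^\top T\zeta=\langle\nabla\mu(\zeta),\zeta\rangle-\mu(\zeta)\le\theta r^2.$$
By (16), the step $s=B\zeta$ is admissible. Then (14) gives
$$E(z+s)-E(z)\le-\theta r^2+7\eta r+\tfrac18\theta r^2+\tfrac12\theta r^2\le-\tfrac14\theta r^2.$$
This completes the induction.

### 5) Counting rounds

By (13), $E\ge0$. A stage therefore ends within $1+4/(\theta r^2)=O(\kappa^2\theta)$ iterations. Each iteration uses at most $2n+2=O(\theta^{-1/2})$ rounds.

In stage $k=0,1,\dots$, the normalized constant is $M=\Lambda_k/\kappa^2$, where $\Lambda_k=\max\{1,2^{-k}\Lambda\}$. By (11) and the definition of $c$, this stage takes $O(\Lambda_k^{3/4})$ iterations and
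$$O(\kappa^2\sqrt\theta)=O\big(\min\{\kappa\Lambda_k^{3/8},\ \kappa^{5/4}\Lambda_k^{1/4},\ \kappa^2\}\big)$$
rounds. Stages with $\Lambda_k=1$ cost $O(\kappa)$ rounds each. There are $O(\min\{K,\log(2+\Lambda)\})$ other stages, and over these the powers of $\Lambda_k$ sum geometrically. This proves (1) and the iteration bound.

### 6) Counting compressed vectors

Suppose that a vector $x$ is sent to accuracy $\epsilon'$. By Definition 1 and Markov's inequality, more than $j$ calls are needed with probability at most $(1-\delta)^j\|x\|^2/\epsilon'^2$. The transmission thus ends almost surely, after $O(\delta^{-1}\log(2+\|x\|/\epsilon'))$ calls in expectation.

Every vector multiplied by $W$ has norm at most $3$, and $1/c\le\kappa$. So the local Hessian products have norm $O(\kappa\tau_i)$. Consecutive gradient evaluation points are at distance $O(\kappa)$. This also holds across stages, where the units change by a factor of two. So the transmitted gradient differences also have norm $O(\kappa\tau_i)$.

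With $\epsilon'=\eta\tau_i/(2000\tau)$, the ratio $\|x\|/\epsilon'$ is $O(\kappa^4\tau)$, whose logarithm is $O(\log(2\tau/\beta))$. The only exception is the first gradient $g_i(w_0)$, which contributes the additional term in the statement. ∎

## References

[1] A. Ghosh, R. K. Maity, A. Mazumdar, and K. Ramchandran, "Communication efficient distributed approximate Newton method," ISIT, 2020.

[2] R. Crane and F. Roosta, "DINGO: Distributed Newton-type method for gradient-norm optimization," NeurIPS, 2019.

[3] F. Roosta, Y. Liu, P. Xu, and M. W. Mahoney, "Newton-MR: Newton's method without smoothness or convexity," arXiv:1810.00303.

[4] J. Abernethy, K. A. Lai, and A. Wibisono, "Last-iterate convergence rates for min-max optimization," arXiv:1906.02027.

[5] Y. Nesterov, "Modified Gauss–Newton scheme with worst case guarantees for global performance," *Optim. Methods Softw.*, 2007.

[6] B. Polyak and A. Tremba, "New versions of Newton method: step-size choice, convergence domain and under-determined equations," *Optim. Methods Softw.*, 2020.

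[7] H. Su, L. Zhang, and J. Zhao, "First-order optimization under uniform nondegeneracy: Geometry, computation, and information," arXiv:2609.06946, 2026.

[8] H. Su, L. Zhang, and J. Zhao, "Descent–ascent structure of uniform nondegeneracy," arXiv:2610.06115, 2026.

[9] A. Ghosh, R. K. Maity, and A. Mazumdar, "Distributed Newton can communicate less and resist Byzantine workers," arXiv:2006.08737.

[10] R. Crane and F. Roosta, "DINO: Distributed Newton-type optimization method," arXiv:2006.03694.

[11] M. Safaryan, R. Islamov, X. Qian, and P. Richtárik, "FedNL: Making Newton-type methods applicable to federated learning," ICML, 2022.

[12] E. H. Bergou, I. Kissami, A. Takeda, and P. Richtárik, "Regularized Newton method with compressed Hessians and a global $O(k^{-2})$ convergence rate," arXiv:2612.38597, 2026.

[13] P. Richtárik, I. Sokolov, and I. Fatkhullin, "EF21: A new, simpler, theoretically better, and practically faster error feedback," NeurIPS, 2021.

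[14] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," NeurIPS, 2022.

[15] N. I. M. Gould, S. Lucidi, M. Roma, and P. L. Toint, "Solving the trust-region subproblem using the Lanczos method," *SIAM J. Optim.*, 1999.

[16] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Accelerated methods for nonconvex optimization," *SIAM J. Optim.*, 2018.

[17] F. E. Curtis, D. P. Robinson, C. W. Royer, and S. J. Wright, "Trust-region Newton-CG with strong second-order complexity guarantees for nonconvex optimization," *SIAM J. Optim.*, 2021.

[18] G. Di Pillo and L. Grippo, "A new class of augmented Lagrangians in nonlinear programming," *SIAM J. Control Optim.*, 1979.

[19] S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," ICML, 2019.

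[20] P. Hartman and L. Nirenberg, "On spherical image maps whose Jacobians do not change sign," *Amer. J. Math.*, 1959.

[21] A. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, 1992.

[22] J. Saint Raymond, "Local inversion for differentiable functions and the Darboux property," *Mathematika*, 2002.

[23] R. Plastock, "Homeomorphisms between Banach spaces," *Trans. Amer. Math. Soc.*, 1974.

[24] A. Fathi, "Regularity of $C^1$ solutions of the Hamilton–Jacobi equation," *Ann. Fac. Sci. Toulouse Math.*, 2003.
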